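# Undecidability of Hájek's "Very True" over Non-Gödel Continuous T-norms and its Applications

Claude

*Autonomous unpublished manuscript*

## Abstract

The paper studies reasoning with a linguistic hedge such as *Very* whose truth function is not fixed in advance. The function is only required to be *regular*, i.e., to satisfy Hájek's axioms for "very true", which say in essence that the hedge strengthens a statement and preserves modus ponens. Hájek proved his axioms complete for the Gödel t-norm on $[0,1]$. We show that no effective axiomatisation exists for any other continuous t-norm, even in propositional logic with a single hedge. The paper presents: (i) an encoding of Hilbert's tenth problem by linear inequalities between finitely many values of one monotone subadditive function; (ii) a proof that the tautologies of a regular hedge are $\Pi^0_1$-hard over every class of continuous t-norms containing one other than the minimum, and $\Pi^0_1$-complete over the Łukasiewicz t-norm; (iii) a proof that equivalence of non-recursive propositional fuzzy linguistic logic programs with Łukasiewicz conjunction is $\Pi^0_1$-complete, when it ranges over all limits on the length of hedge strings and all regular inverse mappings; and (iv) a proof that provability in Hájek's Łukasiewicz calculus is nevertheless decidable.

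## 1 Introduction

Speakers agree that "very cheap" says more than "cheap" without agreeing on how much more. A logic for knowledge stated in words should therefore tell us which conclusions are independent of the exact meaning given to a hedge.

In fuzzy linguistic logic programming (Le et al. 2009), truth values are terms such as *VeryProbablyTrue*, taken from a hedge algebra (Nguyen and Wechler 1990), and hedges also serve as unary connectives. Two choices must be made before a program can be run. One is a limit $l$ on the length of hedge strings. The other is the truth function, called an *inverse mapping*, of each hedge. Le et al. observe that inverse mappings are not unique, and they leave the tautologies of their connectives aside. Those tautologies are what is needed to transform a program safely before the two choices are made.

The logical study of such connectives goes back to Hájek (2001). He added a connective for "very true" to basic, Łukasiewicz, Gödel and product logic, with axioms making it preserve modus ponens. He proved completeness with respect to abstract linearly ordered algebras, and Vychodil (2006) extended this to weakening hedges. Completeness with respect to the truth values $[0,1]$, called *standard completeness*, was obtained only over Gödel logic (see Esteva et al. 2013). To our knowledge, the other cases have remained open.

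Later work has mostly changed the setting. Ciabattoni et al. (2010) studied such hedges over the logic of left-continuous t-norms and its extensions. Esteva et al. (2013) obtained standard completeness by weakening the modus ponens axiom. Logics with many hedges were developed by Le et al. (2014) and Le (2016).

In this work, we keep Hájek's axioms and prove that **the propositional logic of "very true" over a continuous t-norm is recursively axiomatisable if and only if the t-norm is the minimum.** Thus, standard completeness fails for his basic, Łukasiewicz and product calculi, and no recursively enumerable set of further axioms restores it. The same construction works over finite linguistic truth domains. It shows that no algorithm can tell whether a rule is redundant for all limits $l$ and all inverse mappings that satisfy Hájek's axioms.

Linear arithmetic with an uninterpreted function is known to be undecidable when the input may impose universally quantified conditions on the function (Horbach et al. 2017). This does not apply here, since a propositional formula mentions only finitely many values of the hedge. The only universal conditions available to us are monotonicity and subadditivity, and we must obtain integer multiplication from them alone.

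Section 2 motivates the problem, and Section 3 recalls truth domains and hedges. Section 4 proves the undecidability of an arithmetical problem about coverings. Section 5 translates that problem into formulae, Section 6 gives the applications, and Section 7 concludes.

## 2 Motivation

Write $V$ for *Very* and $\otimes$ for the Łukasiewicz conjunction. Consider two rules for recommending a flat:
$$recommend\leftarrow V(quiet\otimes cheap),\qquad recommend\leftarrow V\,quiet\otimes V\,cheap.$$
If *Very* preserves modus ponens, the second body is never truer than the first. An optimiser may then delete the second rule without knowing anything else about *Very*. Hájek's calculus justifies this step, but it misses other valid ones.

**Example 1.** Let $p^2$ abbreviate $p\otimes p$, and consider
$$(Vp\to p^2)\vee(p^2\otimes q^2\to Vq).$$
Measure truth values in $[0,1]$ by their distance from $1$. Then $\otimes$ is truncated addition, and Hájek's axioms say that $V$ acts as a monotone subadditive function $f$ with $f(0)=0$ and $f(x)\ge x$.

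Let $x,y$ be the distances of $p,q$. If the first disjunct is not fully true, then $f(x)<2x$. Hence $x>0$ and
$$f(y)\le\lceil y/x\rceil f(x)\le 2x+2y,$$
so the second disjunct is fully true.

Now take distances in the interval from $(0,0)$ to $(4,0)$ of the lexicographically ordered group $\mathbb Z\times\mathbb Z$. The function $f(i,j)=\min((3i,j),(4,0))$ satisfies the axioms, but both disjuncts fail for $x=(0,1)$ and $y=(1,0)$. The formula is therefore unprovable in the Łukasiewicz calculus.

The validity of this formula depends on an integer, $\lceil y/x\rceil$, which does not occur in it. We shall show that such hidden integers can be forced to solve any Diophantine equation.

## 3 Truth domains and regular hedges

### 3.1 Linguistic truth domains

We follow Le et al. (2009). Fix a linear symmetric hedge algebra with primary terms $c^-=False$ and $c^+=True$. Its finite set of hedges $H$ is the union of two non-empty sets
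$$H^+=\{k:kc^+>c^+\},\qquad H^-=\{k:kc^+<c^+\},$$
and we fix $V\in H^+$.

For $l\ge1$, the domain $\overline X_l$ consists of $0$, $W$, $1$ and the terms obtained by applying at most $l$ hedges to $c^-$ or $c^+$. Distinct strings give distinct terms. The domain is a finite chain $v_0<\dots<v_n$, in which $W$ separates the terms generated by $c^-$ from those generated by $c^+$. Every term $x$ with fewer than $l$ hedges is increased by some hedge $k$, and all terms generated from $kx$ then lie above $x$.

The Łukasiewicz t-norm on a finite chain is $v_i*v_j=v_{\max(0,i+j-n)}$. With $d(v_i)=n-i$ and $\Omega=n$, we have
$$d(x*y)=\min(\Omega,\,d(x)+d(y)).\tag{1}$$

*Inverse mappings* are monotone maps $k^-:\overline X_l\to\overline X_l$, one for each $k\in H$, which fix $0,W,1$ and satisfy $k^-(kc^+)=c^+$. They must also satisfy $k_1^-\ge k_2^-$ whenever $k_1c^+\le k_2c^+$. This last condition includes the identity hedge, whose inverse mapping is the identity.

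### 3.2 Continuous t-norms

We use the decomposition theorem of Mostert and Shields (1957), as presented in Hájek (1998). A continuous t-norm $*$ on $[0,1]$ has a family of *components*, which are closed intervals with disjoint interiors, such that:

(i) $x*y=\min(x,y)$ unless $x$ and $y$ lie in the interior of the same component;

(ii) each component is closed under $*$ and has a decreasing bijection $d$ onto an interval $[0,\Omega]$, where $0<\Omega\le\infty$, satisfying (1).

The family is empty only for the minimum, i.e., the Gödel t-norm. By rescaling $d$, a finite $\Omega$ can be made as large as we wish.

### 3.3 Regular hedges

Formulae are built from propositional atoms and $0$ using $\otimes,\to,\wedge,\vee$ and $V$. The binary connectives denote the t-norm, its residuum, minimum and maximum. Hájek's calculi add to the underlying logic the rule "from $\varphi$ infer $V\varphi$" and the axioms
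$$V\varphi\to\varphi,\qquad V(\varphi\to\psi)\to(V\varphi\to V\psi),\qquad V(\varphi\vee\psi)\to V\varphi\vee V\psi.$$

**Definition 1 (Regular hedge function).** A map $h$ on a chain of truth values is *regular* if it is monotone and
$$h(1)=1,\qquad h(x)\le x,\qquad h(x)*h(y)\le h(x*y).$$

By residuation, these are exactly the truth functions for $V$ that validate the rule and the axioms. Zadeh's (1972) function $h(x)=x^2$, for instance, is regular for the Łukasiewicz and product t-norms.

For a class $\mathcal K$ of continuous t-norms, $\mathrm{Taut}(\mathcal K)$ is the set of formulae with value $1$ for every t-norm in $\mathcal K$, every regular $h$, and every valuation.

**Definition 2 (Regular reading).** A *regular reading* of $\overline X_l$ is a family of inverse mappings in which $k^-$ is regular for the Łukasiewicz t-norm whenever $k\in H^+$.

Regularity is an additional requirement: it does not follow from the definition of inverse mappings.

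## 4 Covering systems

### 4.1 Language

An *offer* is a pair of positive reals, called its *length* and *cost*. Given finitely many offers, a *cover* of $x\ge0$ is a finite multiset of offers whose total length is at least $x$. The *price* $F(x)$ is the least total cost of a cover of $x$. This is the covering form of a knapsack function (Gilmore and Gomory 1966). It is monotone and subadditive, and $F(0)=0$.

By a *form* we mean a homogeneous linear form with rational coefficients.

**Definition 3 (Covering system).** A *covering system* consists of finitely many variables, offers, *demands* and *constraints*. Offers and demands are pairs of forms, and constraints are strict inequalities between forms. A *solution* assigns positive reals to the variables so that:

(i) all constraints hold;

(ii) both entries of every offer and demand are positive;

(iii) $F(x)>y$ for every demand $(x,y)$.

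A *Diophantine system* $E$ is a finite set of equations
$$n_i=1,\qquad n_i+n_{i'}=n_{i''},\qquad n_in_{i'}=n_{i''}$$
in unknown positive integers $n_1,\dots,n_m$, where $m\ge1$. Solvability of such systems is $\Sigma^0_1$-complete (Matiyasevich 1970).

**Theorem 1.** *From a Diophantine system $E$ one can compute a covering system $S_E$ which has a solution iff $E$ has one. If it has a solution, it has one in which the cost of every offer exceeds its length.*

The idea of the proof is as follows. A demand says that all covers are expensive, so it bounds a number of pieces from below. To determine that number exactly, we also want pieces of negative length and negative cost. We simulate them by exchanging a large piece for a slightly shorter and cheaper one. This requires a cover with many large pieces to exchange, which we force by using the fact that $\sqrt2$ is badly approximable by rationals.

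Throughout, $\lambda=\sqrt2$, $x_+=\max(x,0)$, and $\|x\|_A$ is the distance from $x$ to $A\mathbb Z$.

### 4.2 Rulers

**Definition 4 (Ruler).** Let $\rho\in\{\lambda,2\lambda\}$, and let $\eta,\delta$ be forms. The *ruler* with *slope* $\rho$, *error* $\eta$ and *tolerance* $\delta$ has variables $A,B,C,P,Q$, the offer $(A,B)$, and the constraints
$$0<\eta<\delta<A/6,\qquad P>A,\qquad Q>A.$$
It has two *calibrating demands*
$$(A/8,\;B/4+\eta),\qquad(C/8,\;\rho^2A/4+\eta)$$
and two *peak demands*
$$(P+A/2,\;Q+C-\delta),\qquad(Q+A/2,\;\rho^2P+C-\delta).$$

All coefficients are rational, since $\rho^2\in\{2,8\}$.

**Lemma 1.** *Suppose that a solution of a system containing this ruler satisfies $F(x)\le2\rho x+\eta$ for all $x\ge0$. Let $NA$ and $MA$ be multiples of $A$ nearest to $P$ and $Q$, respectively. Then:*

*(i) $B<\rho A$, and $F(x)\le\rho x+C/2+\eta$ for all $x\ge0$;*

*(ii) $|P-NA|<4\delta$ and $|Q-MA|<4\delta$;*

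*(iii) $N,M>A/(50\delta)$ and $P>A^2/(100\delta)$.*

*Proof.* The calibrating demands give $B<\rho A<C$. Write $x=nA+t$ with $0\le t<A$. Then $F(x)\le nB+2\rho t+\eta$ and $F(x)\le(n+1)B$. Hence
$$F(x)\le\rho x+\rho\|x\|_A+\eta,$$
which proves (i).

Put $D=Q-\rho P$. Apply the last bound to the peak demands, using $\|x+A/2\|_A=A/2-\|x\|_A$, $C>\rho A$ and $\eta<\delta$. We obtain
$$D+\rho\|P\|_A<2\delta,\qquad -D+\|Q\|_A<2\delta.$$
Thus $|D|<2\delta$ and $\rho\|P\|_A+\|Q\|_A<4\delta$, which proves (ii).

It follows that $|M-\rho N|<6\delta/A<1$. Since $N,M\ge1$, this gives $M+\rho N<7\min(N,M)$. As $\rho$ is irrational,
$$1\le|M^2-\rho^2N^2|<42\min(N,M)\,\delta/A.$$
Together with $P\ge NA/2$, this proves (iii). ∎

### 4.3 The encoding

Fix $\gamma=10^{-12}$ and a rational $\mu$ with $2\lambda-\gamma<\mu<2\lambda$. The variables of $S_E$ are
$$e,\ \varepsilon,\ u,\ a,\ w,\ \theta,\ \theta',\ p,\ q,\ \eta_0,\qquad z_i,\ X_i,\ U_i\quad(1\le i\le m),$$
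and those of two rulers, indexed by $1$ and $2$. The intended values are $z_i=n_ie$, $X_i=n_ia$ and $U_i=n_iu$.

Let $r=3m+2m'+1$, where $m'$ is the number of product equations in $E$. Put
$$K=2000r^2/\gamma,\qquad L=100r^2/\gamma,\qquad R=100A_1.$$

**Comparisons.** A *comparison* is a triple $(i,\sigma,\tau)$, where $\sigma,\tau$ are forms. Its intended meaning is $\tau\le n_i\sigma$. For every $i$, we take
$$(i,e,z_i),\qquad(i,-e,-z_i),\qquad(i,-\varepsilon,-e/(4K)).$$
For every equation $n_in_{i'}=n_{i''}$, we take $(i,z_{i'},z_{i''})$ and $(i,-z_{i'},-z_{i''})$. List all comparisons as $(i_j,\sigma_j,\tau_j)$ for $1\le j<r$, and put $\sigma_0=\sigma_r=\tau_0=0$.

**Steps.** A step is a correction to the length and cost of a large piece. The *forward steps* are
$$(a_j,b_j)=\bigl(a-2rju,\;\mu a+(r-j)^2u+\sigma_j\bigr)\qquad(0\le j\le r).$$
The *backward step* is $(-a_*,-b_*)$, where $a_*=a-Lu$ and $b_*=\gamma(a+u)$.

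**Tests.** A test is a demand stated relative to a cover by large pieces. The tests are the following pairs, where $1\le i\le m$:

- (T1) $(-R,\;-\gamma R-a/20)$;
- (T2) $(R,\;\mu R)$;
- (T3) $(2a/5,\;w)$;
- (T4) $(-3a/4,\;0)$;
- (T5) $(X_i-a/4,\;\mu X_i)$;
- (T6) $(-X_i-3a/4,\;-\gamma(X_i+U_i))$;
- (T7) $(X_i-2rjU_i,\;\mu X_i+(r-j)^2U_i+\tau_j)$, for $j=0$ and for each $j$ with $i_j=i$.

**The system.** $S_E$ consists of:

(a) the *small offers* $(p,q)$ and $(q,32p)$;

(b) ruler 1, with slope $2\lambda$, error $\eta_0$ and tolerance $\delta_1=10^{-8}a$;

(c) ruler 2, with slope $\lambda$, error $\eta_1=C_1/2+\eta_0$ and tolerance $\delta_2=10A_1$;

(d) the demands $(\theta/4,\;\theta'+\eta_0)$ and $(w/4,\;16a/5+\eta_0)$;

(e) the offer $(A_2+t,\;B_2+g)$ for every step $(t,g)$;

(f) the demand $(Z+x,\;Z'+y-\varepsilon)$ for every test $(x,y)$ and each of the two *anchors*
$$(Z,Z')=(P_2,Q_2),\qquad(Z,Z')=(Q_2-\theta,\;2P_2-\theta');$$

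(g) the constraints
$$q<\eta_0,\quad32p<\eta_0,\quad\eta_0<\varepsilon,\quad P_1<A_2,\quad\theta<A_1;$$

(h) the constraints, for all $i$ and $j$,
$$4K^2\varepsilon<e,\quad|\sigma_j|<u/2,\quad Lu<a/2,\quad a<A_1,\quad a/2<X_i<R,$$
together with $|z_i-e|<\varepsilon$ for each equation $n_i=1$, and $|z_i+z_{i'}-z_{i''}|<\varepsilon$ for each equation $n_i+n_{i'}=n_{i''}$.

Since $e$ is one of the $\sigma_j$, the constraints (h) imply
$$\varepsilon<a/1000,\qquad a/2<a_*\le a_r\le a_j\le a,\qquad b_j\ge\mu a,\qquad0<b_*<2\gamma a.\tag{2}$$

### 4.4 Soundness of the encoding

Fix a solution of $S_E$. We first show that the tests hold against the steps, up to one unknown shift $s$.

**Lemma 2.** *There is a real $s$ with $|s|<R/2$ such that, for every test $(x,y)$, step $(t,g)$ and integer $0\le n\le20R/a$,*
$$\lambda s+y<ng+4\lambda(s+x-nt)_++2\varepsilon.\tag{3}$$
*Moreover, $w>8\lambda a/5$.*

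*Proof.* The costs per unit length of the small offers have product $32$, so one of them is at most $4\lambda$. Each small offer costs less than $\eta_0$. Therefore
$$F(x)\le4\lambda x+\eta_0\qquad(x\ge0).\tag{4}$$
The demands (d) now give $\theta'<\lambda\theta$ and $w>8\lambda a/5$.

By (4), Lemma 1 applies to ruler 1. It gives $F(x)\le2\lambda x+\eta_1$, so the lemma also applies to ruler 2. It further gives $A_2>P_1>A_1^2/(100\delta_1)$. Hence both integers supplied by Lemma 1 for ruler 2 exceed
$$\frac{A_2}{500A_1}>\frac{A_1}{50000\,\delta_1}=\frac{20R}{a}.$$

One of the anchors satisfies $Z'\ge\lambda Z$. Indeed, if $Q_2<\lambda P_2$, then $2P_2-\theta'>\lambda(Q_2-\theta)$. For this anchor we can write $Z=NA_2+s$, where $N>20R/a$ is an integer and
$$|s|<4\delta_2+\theta<41A_1<R/2.$$

To cover $Z+x$, take $n$ copies of $(A_2+t,B_2+g)$ and $N-n$ copies of $(A_2,B_2)$. Cover the remainder $(s+x-nt)_+$ using (4). The demand in (f) yields
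$$Z'+y-\varepsilon<NB_2+ng+4\lambda(s+x-nt)_++\eta_0.$$
Since $B_2<\lambda A_2$, we have $Z'-NB_2>\lambda s$. As $\eta_0<\varepsilon$, (3) follows. ∎

Tests (T1)–(T4) remove the shift.

**Lemma 3.** *For every test $(x,y)$, step $(t,g)$ and integer $0\le n\le20R/a$,*
$$y<ng+6(x-nt)_++20\varepsilon.\tag{5}$$

*Proof.* By (3), it suffices to show that $-\varepsilon<s<2\varepsilon$. Put $\Delta=r^2uR/a$.

First, apply (3) to (T1) and the backward step, with $n=\lfloor(R-s)/a_*\rfloor\le3R/a$. The positive part vanishes. Since $b_*/a_*\ge\gamma(1+Lu/a)$ and $R-s>R/2$, we have
$$nb_*\ge\gamma(R-s)+50\Delta-b_*.$$
Therefore
$$(\lambda-\gamma)s+50\Delta<a/20+b_*+2\varepsilon<a/10.\tag{6}$$
In particular, $s<a/10$.

Second, apply (3) to (T2) and the step $(a_0,b_0)=(a,\mu a+r^2u)$. Take for $n$ an integer nearest to $(R+s)/a$. Then $n\le2R/a$, and $v=R+s-na$ satisfies $|v|\le a/2$. The right side of (3) is at most
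$$\mu(R+s)+(4\lambda v_+-\mu v)+2\Delta+2\varepsilon.$$
Both $\mu$ and $4\lambda-\mu$ are less than $2.83$, so
$$(\mu-\lambda)s>-1.5a-2\Delta.\tag{7}$$
If $s<0$, then (6) gives $2\Delta<0.004a+0.06|s|$, and (7) gives $1.4|s|<1.5a+2\Delta$. Thus, in every case, $-1.2a<s<0.1a$.

Third, apply (3) to (T3) with $n=0$:
$$\lambda s+8\lambda a/5<4\lambda(s+2a/5)_++2\varepsilon.$$
The left side exceeds $0.4\lambda a>2\varepsilon$, so $s+2a/5>0$. The inequality then reads $\lambda s<4\lambda s+2\varepsilon$, and hence $s>-\varepsilon$.

Finally, (T4) with $n=0$ gives $\lambda s<2\varepsilon$, because $s<3a/4$. ∎

The remaining tests produce the integers.

**Lemma 4.** *For every $i$ there is a positive integer $n_i$ such that $\tau<n_i\sigma+K\varepsilon$ for every comparison $(i,\sigma,\tau)$.*

*Proof.* Put
$$n=\lceil(X_i-a/4)/a_r\rceil,\qquad\xi=X_i-na,\qquad\nu=U_i-nu.$$
By (h) and (2), $1\le n\le3R/a$. We use this $n$ in each application of (5).

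Test (T5) with the step $(a_r,\mu a)$ gives $\mu\xi<20\varepsilon$, so $\xi<8\varepsilon$.

Test (T7) for $j=0$, with the step $(a_0,b_0)$, gives
$$\mu\xi+r^2\nu<6\xi_++20\varepsilon<68\varepsilon.$$

For (T6) with the backward step, the positive part vanishes because $na_*\le na_r<X_i+3a/4$. We obtain
$$\xi+\nu>-20\varepsilon/\gamma.$$

The first and third inequalities give $\nu>-21\varepsilon/\gamma$. The second and third give $(r^2-\mu)\nu<61\varepsilon/\gamma$. Since $r\ge4$, it follows that $\nu<61\varepsilon/\gamma$, and hence $\xi>-81\varepsilon/\gamma$. Thus $|\xi|,|\nu|<100\varepsilon/\gamma$.

Now let $i_j=i$. Test (T7) with the step $(a_j,b_j)$ yields
$$\begin{aligned}\tau_j-n\sigma_j&<-\mu\xi-(r-j)^2\nu+6(\xi-2rj\nu)_++20\varepsilon\\&\le(9+13r^2)\,100\varepsilon/\gamma+20\varepsilon<K\varepsilon.\end{aligned}$$
So we may take $n_i=n$. ∎

**Proposition 1.** *If $S_E$ has a solution, then so does $E$.*

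*Proof.* The integers of Lemma 4 satisfy
$$|z_i-n_ie|<K\varepsilon,\qquad n_iK\varepsilon<e/4+K^2\varepsilon.$$
For a product equation, they also satisfy $|z_{i''}-n_iz_{i'}|<K\varepsilon$. Hence
$$|n_in_{i'}-n_{i''}|\,e<(n_i+2)K\varepsilon<e/4+3K^2\varepsilon<e,$$
and the equation holds. For an equation of either other kind, (h) shows that the difference of its two sides, multiplied by $e$, has absolute value less than $(3K+1)\varepsilon<e$. That equation holds as well. ∎

### 4.5 Completeness of the encoding

Let $n_1,\dots,n_m$ solve $E$. Put $e=1$ and $z_i=n_i$. Choose $\varepsilon>0$ with $4K^2\varepsilon<1$ and $4Kn_i\varepsilon\le1$ for all $i$. Then $\tau\le n_i\sigma$ holds for every comparison $(i,\sigma,\tau)$.

Choose $u>2\max_j|\sigma_j|$. Choose an integer $n_0>\max_in_i$ with $(n_0+1)\mu\le2\lambda n_0$. For a number $a$ still to be fixed, put
$$U_i=n_iu,\qquad X_i=n_ia,\qquad A_1=n_0a,\qquad w=8\lambda a/5+\varepsilon/4.$$
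For all large $a$, the constraints (h) hold, $(n_0+1)a_r\ge A_1$, and every test $(x,y)$ has $|x|\le R$ and $|y|\le3R$.

**Lemma 5.** *For all sufficiently large $a$, every test $(x,y)$ and every finite sum $(t,g)$ of steps satisfy*
$$g+4\lambda(x-t)_+\ge y-\varepsilon/4.\tag{8}$$

*Proof.* Let the sum contain $k$ forward and $k'$ backward steps. As $a\to\infty$, the pair $(x,y)/a$ tends to a limit $(\bar x,\bar y)$. The left side of (8), divided by $a$, differs by $O((k+k'+1)/a)$ from
$$G=\mu k-\gamma k'+4\lambda(\bar x-k+k')_+.$$
For $0\le\kappa\le4\lambda$, we have $4\lambda v_+\ge\kappa v$ for all $v$. Hence
$$G\ge\kappa\bar x+(\mu-\kappa)k+(\kappa-\gamma)k'.\tag{9}$$

With $\kappa=\lambda$, this shows that $G$ grows at least linearly in $k+k'$. On the set of pairs $(k,k')$ with $G>\bar y$, the quotient $(G-\bar y)/(k+k'+1)$ is therefore bounded away from zero. For large $a$, (8) holds simultaneously for all these pairs. It remains to treat the pairs with $G\le\bar y$.

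*Test (T1).* There are no such pairs, by (9) with $\kappa=\gamma$.

*Test (T2).* By (2), $g\ge\mu t$. The left side of (8) is thus at least $g+\mu(x-t)\ge\mu x=y$.

*Test (T3).* Here $\bar y=8\lambda/5<\mu-\gamma$, so (9) with $\kappa=\gamma$ forces $k=0$. The left side of (8) is then
$$4\lambda x+k'(4\lambda a_*-b_*)\ge4\lambda x=y-\varepsilon/4.$$

*Tests (T4) and (T6).* With $n=0$ or $n=n_i$, respectively, we have $\bar x=-n-3/4$, $\bar y=-\gamma n$ and $y=-nb_*$. Again (9) with $\kappa=\gamma$ forces $k=0$. If $k'>n$, then $G\ge-\gamma k'+\lambda(k'-n)>\bar y$. So $k'\le n$, and $g=-k'b_*\ge y$.

*Tests (T5) and (T7).* Put $n=n_i$. Then $n-1/4\le\bar x\le n$ and $\bar y=\mu n$. Inequality (9) with $\kappa=\mu$ forces $k'=0$. If $k>n$, then $G\ge\mu k>\bar y$. If $k<n$, then $G\ge\mu k+3\lambda(n-k)>\bar y$. Hence the sum consists of exactly $n$ forward steps.

For (T5), this gives $g\ge n\mu a=y$.

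For (T7), we have $x=na_j$ and $y\le nb_j$. With $\kappa=(r-j)/r$, every forward step $(a_{j'},b_{j'})$ satisfies
$$(b_{j'}-\kappa a_{j'})-(b_j-\kappa a_j)=(j'-j)^2u+\sigma_{j'}-\sigma_j\ge0.$$
Summing over the $n$ steps gives $g+\kappa(x-t)\ge nb_j\ge y$. ∎

**Proposition 2.** *If $E$ has a solution, then $S_E$ has a solution in which the cost of every offer exceeds its length.*

*Proof.* Fix $a$ so large that Lemma 5 and the statements preceding it hold.

*The remaining values.* For every real $T\ge1$, there is an integer $N\in[T,6T]$ such that
$$0<\rho N-\lfloor\rho N\rfloor<1/N\qquad(\rho=\lambda,\,2\lambda).$$
To see this, generate solutions of $M^2-2N^2=-1$ from $(1,1)$ by $(M,N)\mapsto(3M+4N,2M+3N)$. At each stage $N$ increases by a factor less than $6$, and $0<\lambda N-M<1/(2N)$.

Choose such an integer $N_1$ for $T=3A_1/\delta_1$, and put
$$P_1=N_1A_1,\qquad Q_1=2\lambda P_1,\qquad A_2=(16N_1+4)A_1.$$
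Choose such an integer $N_2$ for $T=A_2/A_1$, and put
$$P_2=N_2A_2,\quad Q_2=\lambda P_2,\quad C_2=\lambda A_2+5A_1,\quad\theta=Q_2-\lfloor\lambda N_2\rfloor A_2.$$
Then $0<\theta<A_1$. Choose $\theta'>0$ with $\lambda\theta-\varepsilon/4<\theta'<\lambda\theta$.

Write $\omega=2\gamma a$. We have $N_1\ge3\cdot10^8$ and $N_2\le120N_1\le2.16\cdot10^{11}A_1/a$. Hence
$$A_2>10^9A_1,\qquad2N_2\,\omega<A_1.\tag{10}$$

Finally, for a small $\zeta>0$, put
$$\eta_0=\zeta A_1/2,\qquad p=\eta_0/64,\qquad q=4\lambda p,$$
$$B_1=(1-\zeta)2\lambda A_1,\qquad C_1=(1+\zeta)2\lambda A_1,\qquad B_2=(1-2\zeta)\lambda A_2.$$
For all small $\zeta$, the constraints and positivity conditions hold, and every offer costs more than its length. We must check the demands.

*Limit prices.* Let $F_0$ be the price function when the following are available:

- arbitrary lengths, at $4\lambda$ per unit;
- the *middle offer* $(A_1,2\lambda A_1)$;
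- the *large offers* $(A_2+t,\lambda A_2+g)$, where $(t,g)$ is a step or $(0,0)$.

Both small offers cost exactly $4\lambda$ per unit, and so $F\ge(1-3\zeta)F_0$. Suppose that the first entry of a demand is independent of $\zeta$, and that the demand holds strictly for $F_0$ at $\zeta=0$. Then it holds for $F$ for all small $\zeta$. We verify all but three demands in this way.

*Demands with second entry below $A_2$.* Each large offer costs more than $A_2$. A cover of $x$ with $k$ middle offers and no large one costs at least
$$2\lambda kA_1+4\lambda(x-kA_1)_+=2\lambda x+2\lambda|x-kA_1|.$$
Hence
$$F_0(x)\ge\min\bigl(A_2,\;2\lambda x+2\lambda\|x\|_{A_1}\bigr).\tag{11}$$

At $x=P_1+A_1/2$, the second term in (11) equals $Q_1+2\lambda A_1$. At $x=Q_1+A_1/2$, it equals $8P_1+2\lambda A_1-2\lambda\|Q_1\|_{A_1}$. Both values are below $A_2$, and $2\lambda\|Q_1\|_{A_1}<2\lambda A_1/N_1<\delta_1$. This verifies the peak demands of ruler 1.

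For $x\le A_1/2$, (11) gives $F_0(x)\ge4\lambda x$. This verifies (d).

Also $F_0(C_2/8)\ge A_2/2+5\lambda A_1/4$, while $\eta_1=\lambda A_1$ at $\zeta=0$. This verifies the second calibrating demand of ruler 2.

*The peak demands of ruler 2.* By (2), every step $(t,g)$ satisfies $g\ge-\omega$ and $g\ge2\lambda t-\omega$. Everything other than a large offer costs at least $2\lambda$ per unit. A cover of $x$ with exactly $k$ large offers therefore costs at least
$$\lambda kA_2+2\lambda(x-kA_2)_+-k\omega=\lambda x+\lambda|x-kA_2|-k\omega.\tag{12}$$
If $x\le2N_2A_2$, this expression increases with $k$ for $k\ge2N_2$. So (10) gives
$$F_0(x)\ge\lambda x+\lambda\|x\|_{A_2}-A_1.$$
At the two peak demands, this bound equals
$$Q_2+\lambda A_2-A_1\qquad\text{and}\qquad2P_2+\lambda A_2-\lambda\theta-A_1.$$
Both demands hold strictly, since $C_2-\delta_2=\lambda A_2-5A_1$ and $\theta<A_1$.

*The demands (f).* Each anchor has $Z=NA_2$ for an integer $N\le2N_2$, and $Z'\le\lambda Z+\varepsilon/4$. Consider a test $(x,y)$ and a cover of $Z+x$ with $k$ large offers.

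If $k\ne N$, then by (10) and (12) the cover costs at least
$$\lambda Z+A_2-3R-A_1>\lambda Z+y.$$

If $k=N$, add up the steps belonging to its large offers. For each middle offer, add $n_0+1$ further copies of the step $(a_r,\mu a)$. These copies together are at least as long as the middle offer and cost no more. For the resulting sum $(t,g)$, the cover costs at least $\lambda Z+g+4\lambda(x-t)_+$. By Lemma 5, this is at least $\lambda Z+y-\varepsilon/4$.

Thus $F_0(Z+x)\ge Z'+y-\varepsilon/2$, and the demand holds strictly.

*The three remaining calibrating demands.* We check these directly for small $\zeta>0$.

For the two demands of ruler 1, a cover using a middle or large offer costs at least $B_1$, which exceeds both second entries. Any other cover costs $4\lambda$ per unit, and
$$4\lambda A_1/8>B_1/4+\eta_0,\qquad4\lambda C_1/8=2(1+\zeta)A_1>2A_1+\eta_0.$$

For the first demand of ruler 2, a large offer again costs more than the second entry. The number $A_2/8=(2N_1+\tfrac12)A_1$ is at distance $A_1/2$ from $A_1\mathbb Z$. A cover without large offers therefore costs at least $(1-\zeta)(\lambda A_2/4+\lambda A_1)$. This exceeds $B_2/4+\eta_1$ by
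$$\zeta\,(\lambda A_2/4-2\lambda A_1-A_1/2)>0.$$
All demands are now verified. ∎

Propositions 1 and 2 prove Theorem 1.

## 5 From covering systems to body formulae

Call a formula *simple* if it is a $\otimes$-conjunction of atoms and of formulae $Vp$, where $p$ is an atom. With the Łukasiewicz conjunction, simple formulae are rule bodies of fuzzy linguistic logic programs.

**Theorem 2.** *From a Diophantine system $E$ one can compute simple formulae $\Phi,\Psi_1,\dots,\Psi_t$ such that the formula*
$$\chi_E=\Phi\to(\Psi_1\vee\dots\vee\Psi_t)$$
*has the following properties.*

*(i) If $E$ has no solution, then $\chi_E$ has value $1$ for every regular $h$ and every valuation, over every continuous t-norm and every finite Łukasiewicz chain.*

*(ii) If $E$ has a solution, then over every continuous t-norm other than the minimum, $\chi_E$ has value less than $1$ for some regular $h$ and some valuation.*

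*(iii) If $E$ has a solution, then for all sufficiently large $l$, $\chi_E$ has value less than $1$ for some regular reading of $\overline X_l$ and some valuation.*

*Proof.* Let $S_E$ have offers $(\alpha_i,\beta_i)$ and demands $(x_j,y_j)$, and put $c=|H|^2$. Introduce new variables $\hat\alpha_i$ and $\hat x_j$. A *letter* is an old or new variable, or one of the expressions $f(\hat\alpha_i)$ and $f(\hat x_j)$.

Let $\mathcal I$ consist of the constraints of $S_E$, the positivity of every letter, the positivity of all $\alpha_i,\beta_i,x_j,y_j$, and the inequalities
$$\hat\alpha_i>\alpha_i,\qquad c\beta_i>f(\hat\alpha_i),\qquad x_j>\hat x_j,\qquad f(\hat x_j)>cy_j.$$
In each inequality, clear denominators, move negative terms to the other side, and add the sum of all letters to both sides. The inequalities become $S_k>T_k$ for $1\le k\le t$, where each side is a sum of letters in which every letter occurs.

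Translate each variable into an atom, $f$ into $V$, and addition into $\otimes$. Let $\Phi$ be the translation of $\sum_kT_k$, and let $\Psi_k$ be the translation of $S_k+\sum_{k'\ne k}T_{k'}$.

(i) Suppose that $\chi_E$ has value less than $1$. Identifying formulae with their values, we have $\Psi_k<\Phi$ for all $k$. For a letter $\ell$, the inequality expressing its positivity gives
$$\Phi*\ell<\Phi=\min(\Phi,\ell).$$
For a continuous t-norm, it follows that $\Phi$ and all letters lie in the interior of one component. For a finite chain, they lie strictly between $0$ and $1$. In either case we may use (1).

Give each letter $\ell$ the real value $d(\ell)$. Since $d(\Phi)<\Omega$,
$$\sum_kT_k=d(\Phi)<d(\Psi_k)\le S_k+\sum_{k'\ne k}T_{k'}.$$
Hence these values satisfy $\mathcal I$.

Consider a cover of $x_j$ with $m_i$ copies of the $i$th offer. Then $\sum m_i\hat\alpha_i>\hat x_j$. By (1), the conjunction of $m_i$ copies of each atom $\hat\alpha_i$ is at most as true as the atom $\hat x_j$. By regularity, the same holds after applying $V$ to each of these atoms. Using (1) again,
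$$c\sum_im_i\beta_i>\sum_im_if(\hat\alpha_i)\ge f(\hat x_j)>cy_j.$$
So all demands hold. By Theorem 1, $E$ has a solution.

For (ii) and (iii), take a solution of $S_E$ in which $\beta_i>\alpha_i$ for all $i$. A demand $(x,y)$ says that every multiset of offers has length less than $x$ or cost greater than $y$. In a neighbourhood of the given values, only finitely many multisets can fail the second alternative. The demand is therefore an open condition on the lengths, the costs, $x$ and $y$.

We can thus perturb the solution to a rational one and choose positive rationals with
$$\alpha_i<\hat\alpha_i<\hat\beta_i<\beta_i,\qquad\hat x_j<x_j,$$
so that the price function $\hat F$ of the offers $(\hat\alpha_i,\hat\beta_i)$ satisfies $\hat F(\hat x_j)>y_j$. By homogeneity, all these numbers may be taken to be integers.

Put $f=c\hat F$. This function is integer-valued, monotone and subadditive, with $f(0)=0$ and $f(x)\ge cx$. With this $f$, the inequalities $\mathcal I$ hold. Let $\Omega_0>\sum_k(S_k+T_k)$.

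(ii) Choose a component, and scale $d$ so that $\Omega\ge\Omega_0$. On the component, define
$$h(x)=d^{-1}\bigl(\min(\Omega,f(d(x)))\bigr),$$
where $f(\infty)=\infty$. Elsewhere let $h(x)=x$.

The map $h$ is monotone and subdiagonal, and it fixes $1$ and the endpoints of the component. If $x$ and $y$ are both in the component, then $h(x)*h(y)\le h(x*y)$ by subadditivity. If exactly one of them is, both sides equal $h(\min(x,y))$. If neither is, both sides equal $x*y$. So $h$ is regular.

Give each atom the truth value whose image under $d$ is the value of its variable. No sum is truncated, so $\Psi_k<\Phi$ for every $k$.

(iii) Let $l\ge2$ and $D=d(c^+)$, and put $s_l=1+|H|+\dots+|H|^l$. Then $D\le s_l$. For $k\in H^+$, some hedge increases $kc^+$, and the $s_{l-2}$ terms generated from the result lie above $kc^+$. So does $1$. Therefore
$$s_{l-2}+1\le d(kc^+)<D\le s_l\le c\,(s_{l-2}+1)\le c\,d(kc^+).\tag{13}$$
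In particular, $D\ge\Omega_0$ for all large $l$. For such $l$, put
$$\tilde f(x)=\max\bigl(x,\min(f(x),D)\bigr).$$
This function is monotone and subadditive, and it fixes $0$ and every $x\ge D$. It agrees with $f$ at all $\hat\alpha_i$ and $\hat x_j$. By (13), $\tilde f(d(kc^+))=D$ for every $k\in H^+$.

For $k\in H^+$, put $k^-=d^{-1}\circ\tilde f\circ d$. For $k\in H^-$, let $k^-$ send every $x$ with $W<x\le c^+$ to $c^+$ and fix all other values. These maps satisfy the conditions of Section 3.1 and form a regular reading. The valuation used in (ii) again makes $\Psi_k<\Phi$ for every $k$. ∎

## 6 Applications

### 6.1 Standard completeness

**Theorem 3.** *Let $\mathcal K$ be a non-empty class of continuous t-norms. If $\mathcal K$ contains a t-norm other than the minimum, then $\mathrm{Taut}(\mathcal K)$ is $\Pi^0_1$-hard. Hence $\mathrm{Taut}(\mathcal K)$ is recursively enumerable iff $\mathcal K=\{\min\}$.*

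*Proof.* For a class containing a t-norm other than the minimum, Theorem 2 shows that $\chi_E\in\mathrm{Taut}(\mathcal K)$ iff $E$ has no solution. A $\Pi^0_1$-hard set is not recursively enumerable. For $\mathcal K=\{\min\}$, the tautologies are the theorems of the Gödel calculus with $V$ (Hájek 2001). ∎

This covers the standard semantics of Łukasiewicz, product and basic logic with "very true".

For the Łukasiewicz t-norm we can determine the exact complexity. Every linearly ordered algebra of Łukasiewicz logic is an interval $[0,1]$ in a linearly ordered abelian group (Chang 1959). In such a chain we work with the distances $d(x)=1-x$, and a hedge function $h$ corresponds to $f=d\circ h\circ d^{-1}$.

Let $V\psi_1,\dots,V\psi_k$ be the subformulae of a formula $\chi$ that begin with $V$. Take as unknowns the distances of the atoms and the distances $b_i$ of the $V\psi_i$. The distance $a_i$ of $\psi_i$ and the distance of $\chi$ are piecewise linear functions of these unknowns, with integer coefficients.

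For $J\subseteq\{1,\dots,k\}$, let $\Gamma_J$ say that:

- all unknowns lie in $[0,1]$, and $\chi$ has positive distance;
- $0<a_i\le b_i$ for $i\in J$;
- $a_i=b_i=0$ for $i\notin J$.

**Lemma 6.** *In a given Łukasiewicz chain, $\chi$ fails for some regular $h$ iff, for some $J$, there is a solution of $\Gamma_J$ in that chain such that*
$$\mathbf n\cdot\mathbf a\ge a_j\ \Longrightarrow\ \mathbf n\cdot\mathbf b\ge b_j\qquad(j\in J,\ \mathbf n\in\mathbb N^J).\tag{14}$$

*Proof.* Necessity follows from monotonicity and subadditivity. Conversely, put
$$f(x)=\min\bigl(\{1\}\cup\{\mathbf n\cdot\mathbf b:\mathbf n\cdot\mathbf a\ge x\}\bigr).$$
The minimum exists because every subset of $\mathbb N^J$ has finitely many minimal elements (Dickson 1913). The function $f$ is monotone and subadditive, with $f(0)=0$ and $f(x)\ge x$. By (14), $f(a_j)=b_j$ for $j\in J$. ∎

**Theorem 4.** *The tautologies of a regular hedge over the Łukasiewicz t-norm on $[0,1]$ coincide with its tautologies over all finite Łukasiewicz chains. They form a $\Pi^0_1$-complete set.*

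*Proof.* A counterexample in a finite chain gives one in $[0,1]$, by Lemma 6.

Conversely, take a real solution of $\Gamma_J$ and (14). Choose an integer $N$ with $Na_i\ge1$ for all $i\in J$. Given these inequalities, (14) is equivalent to its finitely many instances in which all entries of $\mathbf n$ are at most $N$. We thus have a satisfiable Boolean combination of rational linear inequalities. It has a rational solution, which lies in a finite chain.

Finite counterexamples can be enumerated, so the set is in $\Pi^0_1$. Hardness follows from Theorem 3. ∎

### 6.2 Equivalence of fuzzy linguistic logic programs

Consider programs whose rules all have truth value $1$, so that they make sense over every $\overline X_l$. Call two such programs *equivalent* if they have the same least Herbrand model for every $l$, every regular reading of $\overline X_l$, and every set of added facts about atoms that occur in no rule head.

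**Theorem 5.** *Equivalence is $\Pi^0_1$-complete for non-recursive propositional programs. This holds even if all bodies use only the Łukasiewicz conjunction and the hedge $V$, all rules have the same head, and the two programs differ in one rule. Moreover, no computable function of the programs bounds the least $l$ at which inequivalent programs differ.*

*Proof.* For each $l$ there are finitely many readings and sets of facts, and least models are computable. Hence the problem is in $\Pi^0_1$.

For hardness, let $goal$ be a new atom. Let the first program consist of the rules $goal\leftarrow\Psi_k$ for $1\le k\le t$, and let the second also contain $goal\leftarrow\Phi$. Added facts can realise every valuation of the other atoms. In the two least models, $goal$ has the values $\max_k\Psi_k$ and $\max(\Phi,\max_k\Psi_k)$. By Theorem 2, the programs are equivalent iff $E$ has no solution.

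A computable bound on $l$ would make equivalence decidable. ∎

For a fixed $l$, equivalence is decidable by exhaustive search. Theorem 5 shows that checking short hedge strings cannot, in general, certify a transformation for longer ones.

### 6.3 Provability

Let $\text{Ł}_{vt}$ be Hájek's calculus over Łukasiewicz logic. Its theorems hold under every regular reading, so it gives a sufficient condition for deleting a rule. This condition can be checked effectively.

**Theorem 6.** *The set of theorems of $\text{Ł}_{vt}$ is decidable.*

*Proof.* Theorems can be enumerated, so it suffices to enumerate non-theorems. By Hájek (2001), $\chi$ is a non-theorem iff it fails for some regular $h$ on some Łukasiewicz chain, possibly a non-Archimedean one.

A *certificate* consists of a set $J$ and finite sets $G_j\subseteq\mathbb N^J$ for $j\in J$. The vectors that dominate no member of $G_j$ form a computable finite union of boxes
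$$\{\mathbf n:n_i\le m_i\text{ for all }i\},\qquad m_i\in\mathbb N\cup\{\infty\}.$$
For $T\ge0$, let $\Theta(T)$ consist of:

- the conditions $\Gamma_J$;
- the inequalities $\mathbf n\cdot\mathbf b\ge b_j$ for $j\in J$ and $\mathbf n\in G_j$;
- for each box belonging to $j$, the inequality $\sum_im_ia_i<a_j$, with every $\infty$ replaced by $T$.

These conditions become stronger as $T$ grows. Accept the certificate if $\Theta(T)$ has a real solution for every $T\ge0$. Acceptance is a sentence about the ordered field of reals, so it is decidable (Tarski 1951).

Suppose that $\chi$ is a non-theorem. Take a solution as in Lemma 6, and let $G_j$ be the finite set of minimal vectors with $\mathbf n\cdot\mathbf a\ge a_j$. This solution satisfies $\Theta(T)$ for every natural number $T$. A finite Boolean combination of integer linear inequalities that is solvable in an ordered abelian group with $1>0$ is solvable in the reals. So the certificate is accepted.

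Conversely, suppose that a certificate is accepted. By compactness, some linearly ordered abelian group contains a simultaneous solution of all $\Theta(T)$ with $T\in\mathbb N$. There, any $\mathbf n$ with $\mathbf n\cdot\mathbf a\ge a_j$ lies outside the boxes belonging to $j$. It therefore dominates a member of $G_j$, and so $\mathbf n\cdot\mathbf b\ge b_j$. By Lemma 6, $\chi$ is a non-theorem.

Searching through all certificates thus enumerates the non-theorems. ∎

## 7 Conclusions and future work

We have shown that a single hedge, of which we know only that it is regular, suffices to express Hilbert's tenth problem in propositional fuzzy logic. Among continuous t-norms, Hájek's completeness theorem for the minimum is therefore the only one possible for this semantics. The obstacle persists over finite linguistic truth domains when the length of hedge strings is not bounded in advance. The Łukasiewicz calculus itself remains decidable, and it provides a sound but incomplete test for program transformations.

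Our formulae use an unbounded number of atoms, and the hedge functions we construct are not idempotent. Two questions for future work are whether the problem stays undecidable with a fixed number of atoms, and whether it becomes decidable when "very very" is required to mean the same as "very".
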